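# Testing high-dimensional distributions that are monotone in unknown directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a distribution over an $n$-dimensional cube *$k$-unate* if it becomes monotone when the order is reversed in some unknown set of at most $k$ coordinates. We determine how many draws are needed to decide, with error probability $e^{-L}$, whether such a distribution is uniform or $\epsilon$-far from uniform. For every $k$ and every $L\le \mathrm{poly}(n)$ the answer is
$$\Theta\left(\frac{nL+k\sqrt{nL}}{\epsilon^2\log^2 n}\right),$$
on the Boolean cube, on every grid $[m]^n$, and on $[0,1]^n$. Thus the monotonicity promise in the uniformity tester of Rubinfeld and Servedio can be relaxed in $\sqrt n$ coordinates at no cost. The case $k=n$ closes the gap left by Lee, Nadimpalli, Qiao and Rubinfeld for unate distributions. For all larger $L$ we determine the complexity to within a factor $O((\log\log L)^2)$. When $L$ is large enough, independent repetition is suboptimal even for monotone distributions.

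## 1 Introduction

Testing whether an arbitrary distribution over $\{-1,1\}^n$ is uniform takes exponentially many draws. Rubinfeld and Servedio [15] showed that $O(\frac{n}{\epsilon^2}\log\frac n\epsilon)$ draws are enough if the distribution is promised to be monotone, and that $\Omega(n/\log^2 n)$ are needed. Adamaszek, Czumaj and Sohler [1] reduced the upper bound to $O(n/\epsilon^2)$ and extended it to the real cube.

These testers must be told the direction in which every coordinate acts, and a single wrong direction can cancel the statistic they measure. Lee, Nadimpalli, Qiao and Rubinfeld [12] recently considered *unate* distributions over $\{-1,1\}^n$, for which no direction is known. They proved an upper bound of $O(\frac{n^{3/2}}{\epsilon^2}\log\frac n\epsilon)$ and a lower bound of $\Omega(n^{3/2}/\log^2 n)$. All of these bounds are for constant error probability. We ask how much of the orientation a tester really needs to know, and what it must pay for higher confidence.

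**Our results.** Let $\Omega$ be $[m]$ for some $m\ge2$, or $[0,1]$. A distribution over $\Omega^n$ is *$k$-unate* if reversing at most $k$ coordinates makes it monotone. The tester knows $k$ but not the coordinates. Write $L=\ln(1/\delta)$, where $\delta$ is the permitted error probability. We give a linear-time tester (Theorem 5) and a lower bound (Theorem 13), with
$$O\left(\frac{nL+k\sqrt{nL}}{\epsilon^2\ln^2 n}\right)\qquad\text{and}\qquad \Omega\left(\frac{L}{\epsilon^2}+\frac{nL+k\sqrt{nL}}{\epsilon^2\ln^2 (nL)}\right)$$
draws respectively. The constants are absolute, so the bounds agree in all of $n,m,k,\epsilon,\delta$ whenever $\delta\ge 2^{-\mathrm{poly}(n)}$. We note three consequences.

- At constant $\delta$, $O(n/(\epsilon^2\log^2n))$ draws suffice even when $\sqrt n$ unknown coordinates are reversed, and $\sqrt n$ is the largest order for which this holds. For this class, using [12] or trying every orientation with [1] takes $\tilde O(n^{3/2}/\epsilon^2)$ draws.
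- At constant $\delta$, the complexity for unate distributions is $\Theta(n^{3/2}/(\epsilon^2\log^2 n))$. This improves both bounds of [12] and extends them to every $\Omega$.
- Confidence can be polynomially cheaper than repetition. For $k=n$ and $L=\sqrt n$ the complexity is $\tilde\Theta(n^{7/4}/\epsilon^2)$, where the earlier testers give $\tilde O(n^2/\epsilon^2)$.

The $\ln^2(nL)$ in the lower bound reflects a real effect. For every $L\ge n^2$ we give a test, not computationally efficient, that meets the lower bound to within a factor $O((\ln\ln L)^2)$ (Theorem 14). For example, at $L=2^{n^{1/4}}$ the complexity for monotone distributions over $\{-1,1\}^n$ is $\tilde\Theta(\sqrt n)\cdot L/\epsilon^2$, whereas repeating any constant-error tester costs $\tilde\Omega(n)\cdot L/\epsilon^2$. We do not remove the factor $(\ln\ln L)^2$.

**Our techniques.** The tester transforms each coordinate so that it has the two-sided exponential law under the uniform distribution. It then adds up its draws and examines the coordinate sum, the largest entry and the Euclidean length of the resulting vector.

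The analysis has two parts. First we show that a monotone distribution far from uniform either has a noticeably nonuniform marginal, or shifts the coordinate sum by $\Omega(\epsilon\log n)$. A shift in expectation would be too weak, because it might come from rare draws. We therefore apply an influence inequality under an exponentially tilted measure, which controls the lower tail directly. Second, we couple each draw to a uniform draw below it. If reversed coordinates cancel the shift, the displacement in this coupling must have large Euclidean length. A decoupling argument shows that the tester then notices it, however the coordinates depend on one another.

For the lower bound we use random mixtures of subcubes, as in [15], with random directions, as in [12]. We replace the birthday argument of [15] by a conditional second moment calculation. This makes the number of subcubes independent of $\epsilon$ and only polynomial in $L$.

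**Other related results.** The alternative "one influential coordinate, or large total influence" is due to Kahn, Kalai and Linial [10]. O'Donnell and Wimmer [14] used it for optimal weak learning of monotone functions, matching a lower bound of Blum, Burch and Langford [2] that is also built from random subcubes. Passing from a real coordinate to its binary digits is an idea of Bourgain et al. [4]. Our derivative identity for tilts is a form of the Margulis–Russo formula, and decoupling by a random bipartition is standard. See [9] for the second moment method in testing. A dependence on confidence of the form $\sqrt{NL}+L$ was found for unrestricted distributions on $N$ points by Diakonikolas et al. [7]. Uniformity of monotone distributions under subcube conditioning is treated in [5].

**Outline of paper.** Section 2 fixes notation and lists the tools we use. Section 3 presents the tester, Section 4 proves the lower bound, and Section 5 treats very small error probabilities.

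## 2 Preliminaries

Throughout, $n\ge2$, $0\le k\le n$, $0<\epsilon\le1$, $0<\delta\le\frac15$ and $L=\ln(1/\delta)$. The Boolean cube is the case $m=2$. We write $\mathcal U$ for the uniform distribution over $\Omega^n$. Every distribution $p$ we consider has a density $f$ with respect to $\mathcal U$, and $\|p-\mathcal U\|_1=\mathbf E_{\mathcal U}|f-1|$. A function is *monotone* if it is nondecreasing in each coordinate. A distribution or set is monotone if its density or indicator is.

A *$(k,\epsilon,\delta)$-tester* outputs "uniform" with probability at least $1-\delta$ when $p=\mathcal U$. It outputs "nonuniform" with probability at least $1-\delta$ when $p$ is $k$-unate and $\|p-\mathcal U\|_1\ge\epsilon$.

Let $\nu$ be the distribution on $\mathbf R$ with density $\frac12e^{-|x|}$. It has variance 2, and
$$\mathbf E_\nu e^{\lambda x}=(1-\lambda^2)^{-1}\le e^{2\lambda^2}\qquad(|\lambda|\le\tfrac12).\tag{1}$$
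Its quantile function is $\phi(u)=\ln(2u)$ for $u\le\frac12$ and $\phi(u)=-\ln(2-2u)$ for $u\ge\frac12$.

To *standardize* a draw from $[0,1]^n$, apply $\phi$ to each coordinate. For a draw from $[m]^n$, first replace each entry $j$ by an independent uniform point of $(\frac{j-1}m,\frac jm)$. Standardizing sends $\mathcal U$ to $\nu^n$ and preserves $L_1$ distance. It sends monotone densities to monotone densities with respect to $\nu^n$, and turns reversal into negation. In Sections 3 and 5 all draws are standardized, and densities are taken with respect to $\nu^n$.

For $x\in\mathbf R^n$ let $\mathrm{bias}(x)=\sum_ix_i$. For $\sigma\in\{-1,1\}^n$ let $\sigma x$ be the coordinatewise product.

**Fact 1** (Harris [8]). *Under a product measure on $\mathbf R^n$, two monotone functions have nonnegative covariance.*

Together with Strassen's theorem [16], this gives:

**Fact 2.** *If $p$ has a monotone density with respect to $\nu^n$, there is a coupling of $X\sim p$ and $Y\sim\nu^n$ with $X\ge Y$ coordinatewise.*

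**Fact 3** ([17, 3]). *Suppose $|G(x)-G(y)|\le\min\{a\|x-y\|_2,\ b\|x-y\|_1\}$ on $\mathbf R^N$. Under $\nu^N$, for all $r\ge1$, we have $\Pr[|G-\mathbf EG|>C(a\sqrt r+br)]\le e^{-r}$, where $C$ is an absolute constant.*

For a function $h$ of independent uniform signs indexed by $e$, let $\partial_eh$ be half the change in $h$ when sign $e$ goes from $-1$ to $1$. Put $I(h)=\sum_e\|\partial_eh\|_1$.

**Fact 4** (Talagrand [18]). *There is an absolute constant $C$ such that every $h:\{-1,1\}^N\to\mathbf R$ satisfies*
$$\mathrm{Var}(h)\le C\sum_e\frac{\|\partial_eh\|_2^2}{1+\ln(\|\partial_eh\|_2/\|\partial_eh\|_1)}.$$

## 3 A uniformity testing algorithm

**Theorem 5.** *The algorithm* `TestUnate` *(Figure 1) is a $(k,\epsilon,\delta)$-tester over $\Omega^n$. It makes*
$$s=O\left(\frac{nL+k\sqrt{nL}}{\epsilon^2\ln^2n}\right)$$
*draws and $O(sn)$ operations on real numbers.*

---

Algorithm `TestUnate`

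1. Make $s=\lceil C_2(nL+k\sqrt{nL})/(\epsilon^2\ln^2n)\rceil$ draws and standardize them. Let $S\in\mathbf R^n$ be their sum.
2. If $\|S\|_\infty>C_1\sqrt{s(L+\ln n)}$, output "nonuniform."
3. If $\mathrm{bias}(S)>C_1\sqrt{snL}$, output "nonuniform."
4. If $\|S\|_2^2>2sn+C_1s(\sqrt{nL}+L)$, output "nonuniform."
5. If none of these applies, output "uniform."

Figure 1: The tester. The constant $C_1$ comes from Claim 10, and $C_2$ is a sufficiently large constant chosen afterwards.

---

The analysis rests on the following property of monotone distributions.

**Theorem 6.** *There is a constant $c_0>0$ such that the following holds with $K=c_0\ln n$. Let $p$ be monotone with $\|p-\nu^n\|_1\ge\epsilon$. Then at least one of these statements is true.*

*(a) For every $s$, independent draws $X^1,\dots,X^s$ from $p$ satisfy*
$$\Pr\Big[\sum_t\mathrm{bias}(X^t)\le s\epsilon K/2\Big]\le \exp\Big(-\frac{s\epsilon^2K^2}{60n}\Big).$$

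*(b) Some marginal $p_i$ satisfies $\|p_i-\nu\|_1\ge\epsilon n^{-1/4}/10$.*

We prove this with three lemmas. For $0\le\theta\le\frac12$ let $\nu_\theta$ have density $(1-\theta^2)e^{-\theta x}$ with respect to $\nu$, and let $\Psi_\theta$ be its distribution function. The symbols $\mathbf E_\theta$ and $\mathrm{Cov}_\theta$ refer to $\nu_\theta^n$.

Let $r_{ij}(x)\in\{-1,1\}$ be the $j$-th binary digit of $\Psi_\theta(x_i)$, written as a sign. Under $\nu_\theta^n$ these digits are independent and uniform, and they determine $x$. We compute $\partial_{ij}$ and $I$ with respect to them. A monotone function $g$ of $x$ is monotone in the digits, so
$$\|\partial_{ij}g\|_1=\mathrm{Cov}_\theta(g,r_{ij}).$$

**Lemma 7.** *Let $g\ge0$ be monotone and $\nu_\theta^n$-integrable, and let $g_J$ be its conditional expectation given the digits with $j\le J$. Then*
$$I(g)\le5\,\mathrm{Cov}_\theta(g,\mathrm{bias})\qquad\text{and}\qquad\mathbf E_\theta|g-g_J|\le2I(g)/J.$$

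**Proof:** It is enough to treat $n=1$. The general case follows by fixing all coordinates but the $i$-th, averaging, and summing over $i$. For the second inequality this uses that conditional expectations contract $L_1$. Since $g=\int_0^\infty\mathbf 1[g>t]\,dt$, we may further assume that $g=\mathbf 1[\Psi_\theta(x)>b]$.

Let $u=\min\{b,1-b\}$. Integrating the $j$-th digit over $(b,1)$ shows that $\beta_j:=\|\partial_jg\|_1$ is the distance from $b$ to $2^{1-j}\mathbf Z$. In particular $\beta_j$ is nonincreasing in $j$. The functions $g$ and $g_J$ differ on only one dyadic interval, and $\mathbf E_\theta|g-g_J|\le2\beta_{J+1}\le2I(g)/J$. Also $\beta_j\le\min\{u,2^{-j}\}$, so
$$I(g)\le u\Big(2+\log_2\frac1u\Big)\le3u\Big(1+\ln\frac1{2u}\Big).$$

The logarithm of the Lebesgue density $\Psi_\theta'$ is $\frac32$-Lipschitz. Hence each of the two tails at $x$ has mass at least $\frac23\Psi'_\theta(x)$. The quantile function $\psi=\Psi_\theta^{-1}$ therefore satisfies $\psi'(v)\ge\frac23/\min\{v,1-v\}=\frac23\phi'(v)$. Fact 1, applied to the nondecreasing function $\psi-\frac23\phi$, gives
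$$\mathrm{Cov}_\theta(g,x)\ge\frac23\int_b^1\phi=\frac23u\Big(1+\ln\frac1{2u}\Big).$$
Comparing the two displays finishes the proof. ■

The next lemma is an $L_1$ consequence of Fact 4. See [6] for related inequalities.

**Lemma 8.** *There is a constant $c_1>0$ with the following property. Let $g\ge0$ be a function of countably many uniform signs, with $\Pr[g>0]\le\frac12$ and $\mathbf Eg=a>0$. If $\|\partial_eg\|_1\le\tau a$ for all $e$, where $0<\tau<1$, then $I(g)\ge c_1a\ln(1/\tau)$.*

**Proof:** Scale so that $a=1$. Put $\beta_e=\|\partial_eg\|_1$ and $h=\sqrt{1+g}-1$. Then $\|\partial_eh\|_1\le\beta_e$ and $\|\partial_eh\|_2^2\le\beta_e$. The same bounds hold for the conditional expectation of $h$ given finitely many signs.

The function $x^2/(1+\max\{0,\ln(x/y)\})$ is nondecreasing in both $x$ and $y$. Applying Fact 4 to these conditional expectations and passing to the limit gives
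$$\mathrm{Var}(h)\le C\sum_e\frac{\beta_e}{1+\frac12\ln(1/\beta_e)}\le\frac{2C\,I(g)}{\ln(1/\tau)}.$$
Since $h$ vanishes with probability at least $\frac12$, Cauchy–Schwarz gives $\mathrm{Var}(h)\ge\frac12\mathbf Eh^2$. Finally, $h^2=2+g-2\sqrt{1+g}$ is convex in $g$, so $\mathbf Eh^2\ge(\sqrt2-1)^2$. ■

**Lemma 9.** *Let $p$ have monotone density $f$, with $\|p-\nu^n\|_1\ge\epsilon$. Let $0<K\le\sqrt n$ and $0<\gamma\le\frac1{20}$. Then at least one of these statements is true.*

*(A) For every $s$, independent draws from $p$ satisfy*
$$\Pr\Big[\sum_{t\le s}\mathrm{bias}(X^t)\le s\epsilon K/2\Big]\le\exp\Big(-\frac{\gamma s\epsilon^2K^2}{3n}\Big).$$

*(B) There is $\theta\in(0,\frac12)$ for which $I(f)\le5\epsilon K$, $\ \mathbf E_\theta|f-\mathbf E_\theta f|\ge\epsilon/2$, and*
$$\big|\mathrm{Cov}_\theta(f,h)-(\mathbf E_ph-\mathbf E_0h)\big|\le10\gamma\epsilon K/\sqrt n\qquad\text{whenever }|h|\le1.\tag{2}$$

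**Proof:** Put $\theta_0=\gamma\epsilon K/n$ and $\eta=\theta_0\sqrt n\le\gamma\epsilon$. Let $\rho_\theta=(1-\theta^2)^ne^{-\theta\,\mathrm{bias}}$ be the density of $\nu_\theta^n$, and let $F(\theta)=\mathbf E_\theta f=\mathbf E_p\rho_\theta$.

By Fact 1, $\mathbf E_pe^{-\theta\,\mathrm{bias}}$ is finite for $0\le\theta<1$. So $F$ is continuous on $[0,\theta_0]$ and differentiable in its interior. It satisfies $F(0)=1$ and $F'(\theta)=-\mathrm{Cov}_\theta(f,\mathrm{bias})\le0$.

Suppose that $F(\theta_0)\le1-\theta_0\epsilon K$. By (1),
$$\mathbf E_pe^{-\theta_0\mathrm{bias}}\le\exp(2n\theta_0^2-\theta_0\epsilon K)\le\exp(-0.9\,\theta_0\epsilon K).$$
Markov's inequality bounds the probability in (A) by $\exp(-0.4\,s\theta_0\epsilon K)$, and (A) follows.

Otherwise the mean value theorem gives $\theta\in(0,\theta_0)$ with $\mathrm{Cov}_\theta(f,\mathrm{bias})\le\epsilon K$. Lemma 7 then gives $I(f)\le5\epsilon K$. Since $F$ is nonincreasing, we also have $0\le1-F(\theta)\le\theta_0\epsilon K\le\eta$.

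By (1), $\mathbf E_0\rho_\theta^2\le e^{8\eta^2}\le1+16\eta^2$. Hence $\mathbf E_0|\rho_\theta-1|\le4\eta$ and $\mathbf E_0(\rho_\theta-1)_+\le2\eta$. The function $(\rho_\theta-1)_+$ is nonincreasing, so by Fact 1 its expectation under $p$ is also at most $2\eta$. Therefore
$$\mathbf E_p|\rho_\theta-1|=2\,\mathbf E_p(\rho_\theta-1)_++1-F(\theta)\le5\eta.$$
Now $\mathrm{Cov}_\theta(f,h)=\mathbf E_p[\rho_\theta h]-F(\theta)\,\mathbf E_0[\rho_\theta h]$. This differs from $\mathbf E_ph-\mathbf E_0h$ by at most $5\eta+\eta+4\eta$, which is (2). Taking $h=\mathrm{sign}(f-1)$ gives $\mathbf E_\theta|f-\mathbf E_\theta f|\ge\epsilon-10\eta\ge\epsilon/2$. ■

**Proof of Theorem 6:** Take $c_0=\min\{\frac1{30},\frac{c_1}{200}\}$, so that $K\le n^{1/4}/20$. Apply Lemma 9 with $\gamma=\frac1{20}$. Statement (A) is (a), so assume (B).

Let $b$ be a median of $f$ under $\nu_\theta^n$. Then $\mathbf E_\theta|f-b|\ge\epsilon/4$, so one of $(f-b)_+$ and $(b-f)_+$ has mean $a\ge\epsilon/8$. Call this function $g$. It is positive with probability at most $\frac12$, and $|\partial_{ij}g|\le|\partial_{ij}f|$.

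If every $\|\partial_{ij}g\|_1$ were at most $an^{-1/4}$, Lemma 8 would give $I(f)\ge c_1\epsilon\ln n/32>5\epsilon K$, contrary to (B). So some digit has $\mathrm{Cov}_\theta(f,r_{ij})\ge\epsilon n^{-1/4}/8$. This digit depends only on $x_i$, and (2) yields
$$\|p_i-\nu\|_1\ge\mathbf E_pr_{ij}-\mathbf E_0r_{ij}\ge\epsilon n^{-1/4}\Big(\frac18-\frac1{40}\Big).$$
This is (b). ■

We need two more estimates to analyze the algorithm. The first describes a uniform sample.

**Claim 10.** *Let $Y^1,\dots,Y^s$ be independent draws from $\nu^n$, where $s\ge L+\ln n$. Put $Y=\sum_tY^t$ and $M_i=\max_t|Y_i^t|$. For an absolute constant $C_1$, with probability at least $1-\delta/4$ all of the following hold:*
$$\|Y\|_\infty\le C_1\sqrt{s(L+\ln n)},\qquad|\mathrm{bias}(Y)|\le C_1\sqrt{snL},$$
$$\big|\|Y\|_2^2-2sn\big|\le C_1s(\sqrt{nL}+L),\qquad\|M\|_2\le C_1(\sqrt n\ln(2s)+L).$$

**Proof:** Use Fact 3 on $\mathbf R^{sn}$ with $b=1$. For each $Y_i$ take $a=\sqrt s$ and $r=\ln(16n/\delta)$. For the other three estimates take $r=\ln(16/\delta)$.

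For $\mathrm{bias}(Y)$ take $a=\sqrt{sn}$. For $\|M\|_2$ take $a=1$, and use $\mathbf EM_i^2=O(\ln^2(2s))$. For $\|Y\|_2$ take $a=\sqrt s$. Its variance is then $O(s)$ and its second moment is $2sn$, so its mean is $\sqrt{2sn}-O(\sqrt s)$. Thus $\big|\|Y\|_2-\sqrt{2sn}\big|=O(\sqrt{sL})$, and squaring gives the stated bound. ■

The second says that a nonnegative displacement cannot point strongly against the uniform sample, even though it may depend on that sample.

**Claim 11.** *Let $(Y^t,D^t)$, $t\le s$, be independent pairs with $Y^t\sim\nu^n$ and $D^t\ge0$ coordinatewise. Put $D=\sum_tD^t$ and $W=\sum_{t\ne t'}\langle Y^t,D^{t'}\rangle$. With probability at least $1-\delta/4$, either $\|D\|_\infty>s$ or*
$$W\ge-\tfrac18\|D\|_2^2-512\,sL.$$

**Proof:** Let $\lambda=1/(64s)$. For $R\subseteq[s]$ put $Y_R=\sum_{t\in R}Y^t$ and $D_{\bar R}=\sum_{t\notin R}D^t$. These two vectors are independent. When $\|D_{\bar R}\|_\infty\le s$, (1) gives
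$$\mathbf E\big[e^{-\lambda\langle Y_R,D_{\bar R}\rangle}\mid D_{\bar R}\big]\le e^{2\lambda^2s\|D_{\bar R}\|_2^2}.$$
Since $0\le D_{\bar R}\le D$, it follows that
$$\mathbf E\Big[\mathbf 1[\|D\|_\infty\le s]\,\exp\big(-\lambda\langle Y_R,D_{\bar R}\rangle-2\lambda^2s\|D\|_2^2\big)\Big]\le1.$$
The average of $\langle Y_R,D_{\bar R}\rangle$ over a uniformly random $R$ is $W/4$. By Jensen's inequality, the last display remains true with $W/4$ in its place. By Markov's inequality, except with probability $\delta/4$, either $\|D\|_\infty>s$ or $-\lambda W/4\le2\lambda^2s\|D\|_2^2+\ln(4/\delta)$. Since $\ln(4/\delta)\le2L$, the claim follows. ■

**Proof of Theorem 5:** We take $C_2$ large enough that $s\ge(1+4C_1^2)(L+\ln n)$.

**Part (i): the input is uniform.** By Claim 10, steps 2–4 all pass with probability at least $1-\delta/4$.

**Part (ii): the input is $k$-unate and $\epsilon$-far from uniform.** The standardized draws have the form $\sigma X^t$. Here $\sigma$ has at most $k$ negative entries, and the $X^t$ come from a monotone $p$ with $\|p-\nu^n\|_1\ge\epsilon$. By Fact 2 we may write $X^t=Y^t+D^t$, with pairs as in Claim 11. Then $S=\sigma(Y+D)$.

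With probability at least $1-3\delta/4$, the conclusion of Claim 10 holds for both $(Y^t)$ and $(\sigma Y^t)$, and the conclusion of Claim 11 holds too. Assume this. If step 2 passes, then
$$\|D\|_\infty\le2C_1\sqrt{s(L+\ln n)}\le s.\tag{3}$$
We follow the two cases of Theorem 6, excluding one more event of probability at most $\delta/4$ in each.

**Case 1: statement (b) holds for coordinate $i$.** Let $\Delta(y)=p_i((y,\infty))-\nu((y,\infty))$. Because $p_i$ has a monotone density, some $y_0$ has $\Delta(y_0)=\frac12\|p_i-\nu\|_1$, and the ratio $\Delta(y)/\nu((y,\infty))$ is nondecreasing. Hence $\Delta(y)\ge\Delta(y_0)/e$ on $[y_0,y_0+1]$. Since $\Delta(y)=\Pr[Y_i^t\le y<X_i^t]$,
$$\mathbf E\min\{D_i^t,1\}\ge\int_{y_0}^{y_0+1}\Delta(y)\,dy\ge\epsilon n^{-1/4}/60.$$
By the multiplicative Chernoff bound, $D_i\ge s\epsilon n^{-1/4}/120$ except with probability $\exp(-s\epsilon n^{-1/4}/480)\le\delta/4$. Since $s\epsilon^2n^{-1/2}\ge C_2L\sqrt n/\ln^2n$, this violates (3) when $C_2$ is large. So step 2 outputs "nonuniform."

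**Case 2: statement (a) holds.** The choice of $s$ gives
$$s\epsilon^2K^2\ge C_2c_0^2\,(nL+k\sqrt{nL}).\tag{4}$$
For large $C_2$ we therefore have $C_1\sqrt{snL}\le s\epsilon K/18$, and $\mathrm{bias}(Y+D)\ge s\epsilon K/2$ except with probability $\delta/4$. Hence $\sum_iD_i\ge s\epsilon K/3$.

Suppose steps 2 and 3 pass. Then $\sum_i\sigma_iD_i\le2C_1\sqrt{snL}\le s\epsilon K/9$, and so
$$\sum_{i:\sigma_i=-1}D_i\ge s\epsilon K/9.$$
This is impossible if $k=0$. For $k\ge1$, Cauchy–Schwarz and (4) give
$$\|D\|_2^2\ge\frac{(s\epsilon K)^2}{81k}\ge\frac{C_2c_0^2}{81}\,s(\sqrt{nL}+L).\tag{5}$$

We show that step 4 now rejects. Since each $D^t$ is nonnegative,
$$\sum_t\langle Y^t,D^t\rangle\ge-\langle M,D\rangle\ge-\tfrac18\|D\|_2^2-2\|M\|_2^2.$$
By (3), the bound on $W$ in Claim 11 applies. Adding the two bounds and expanding $\|Y+D\|_2^2$ gives
$$\|S\|_2^2\ge\|Y\|_2^2+\tfrac12\|D\|_2^2-1024\,sL-4\|M\|_2^2.$$
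Because $s\ge n/\ln^2n$ and $s\ge L$, Claim 10 gives $\|M\|_2^2=O(n\ln^2(2s)+L^2)=O(s\sqrt n+sL)$. Thus
$$\|S\|_2^2\ge2sn+\tfrac12\|D\|_2^2-C_3\,s(\sqrt{nL}+L),$$
where $C_3$ does not depend on $C_2$. By (5), this exceeds the threshold of step 4 when $C_2$ is large. ■

## 4 Lower bounds

Section 4.1 turns a random vector of coordinate biases into a random distribution that is far from uniform. Section 4.2 chooses the vector. In this section we work on $\Omega^n$ and identify distributions with their densities. Inner products of functions are taken under $\mathcal U$.

### 4.1 The lower bound technique

Suppose a $(k,\epsilon,\delta)$-tester makes $s$ draws, and put $N=s\epsilon^2$. Let $q$ be a random $k$-unate density whose support has measure at most $\frac12$. Then $1-\epsilon+\epsilon q$ is $k$-unate and $\epsilon$-far from uniform.

Let $\Lambda$ be the density of $s$ draws from this distribution, averaged over $q$. The tester rejects with probability at least $1-\delta$ under $\Lambda$, and at most $\delta$ under $\mathcal U^s$. Cauchy–Schwarz gives $(1-\delta)^2\le\delta\,\mathbf E\Lambda^2$. With $q'$ an independent copy of $q$, we get
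$$0.64\,e^L\le\mathbf E\Lambda^2=\mathbf E\big(1+\epsilon^2(\langle q,q'\rangle-1)\big)^s\le\mathbf E\,e^{N(\langle q,q'\rangle-1)}.\tag{6}$$

Let $w=\lceil C_4\ln(nL)\rceil$ for a large constant $C_4$, and fix disjoint blocks $B_1,\dots,B_w\subseteq[n]$. A *profile* is a vector $z\in\mathbf R^n$, supported on these blocks, such that:

1. $\sum_{i\in B_\ell}|z_i|=1$ for every $\ell$;
2. $\|z\|_2\le1$;
3. at most $k$ entries of $z$ are negative.

**Claim 12.** *Suppose $N\le(nL)^2$. If $z,z'$ are independent copies of any random profile, then $\mathbf E\,e^{2N|\langle z,z'\rangle|}>2e^{L/10}$.*

**Proof:** Let $\xi:\Omega\to\{-1,0,1\}$ record whether a point lies below, at, or above the midpoint of $\Omega$. Then $\mathbf E\xi=0$ and $v:=\mathbf E\xi^2\in[\frac23,1]$. Put
$$\omega=1-v/2,\qquad T=\lfloor\omega^{-w}/2\rfloor,\qquad V=(1+v)^w,\qquad\kappa=20V/T^{3/2}.$$
On this range of $v$ we have $(1+v)\omega\ge1$ and $(1+v)\omega^{3/2}\le0.91$. Hence $V\ge T$ and $\kappa\le160(0.91)^w$. We choose $C_4$ so that $\kappa\le10^{-3}(nL)^{-4}$. Then $N\kappa$ and $N^2\kappa$ are both at most $10^{-3}$.

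Given $z$, choose one index $i_\ell$ independently from each block, with probabilities $|z_i|$, and form the density
$$u(x)=\prod_{\ell=1}^w\big(1+\mathrm{sign}(z_{i_\ell})\,\xi(x_{i_\ell})\big).$$
On the Boolean cube this is the uniform distribution on a subcube. Its support has measure $\omega^w$, and $\|u\|_2^2=V$. Let $q$ be the average of $T$ independent copies of $u$. Then $q$ is $k$-unate, and its support has measure at most $\frac12$.

The mean of $q$ given $z$ is $q_z=\prod_\ell\big(1+\sum_{i\in B_\ell}z_i\xi(x_i)\big)$, and
$$\langle q_z,q_{z'}\rangle=\prod_\ell\Big(1+v\sum_{i\in B_\ell}z_iz_i'\Big)\le e^{|\langle z,z'\rangle|}\le\min\{e,\ 1+2|\langle z,z'\rangle|\}.\tag{7}$$

Call a density $h$ *tame* if $\|h\|_2^2\le400V/T$. Every $q_z$ is tame. Since $\mathbf E\|q\|_2^2\le V/T+e\le4V/T$, the density $q$ is tame with probability at least $0.99$.

If $h$ is tame, Cauchy–Schwarz gives $0\le\langle u,h\rangle\le\kappa T$. Using $e^y\le1+y+y^2$ on $[0,1]$, we obtain for $0\le\lambda\le1/\kappa$
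$$\mathbf E\big[e^{\lambda\langle q,h\rangle}\mid z\big]=\Big(\mathbf E\big[e^{\lambda\langle u,h\rangle/T}\mid z\big]\Big)^T\le e^{\lambda(1+\lambda\kappa)\langle q_z,h\rangle}.$$
Apply this first to $q$, with $h=q'$ and $\lambda=N$. Then apply it to $q'$, with $h=q_z$ and $\lambda=N(1+N\kappa)$. The result is
$$\mathbf E\big[\mathbf 1[q,q'\text{ tame}]\,e^{N\langle q,q'\rangle}\big]\le\mathbf E\,e^{(N+3N^2\kappa)\langle q_z,q_{z'}\rangle}\le1.01\,e^N\,\mathbf E\,e^{2N|\langle z,z'\rangle|},$$
where the last step uses (7). Now use (6) with $q$ conditioned on being tame. This gives
$$\mathbf E\,e^{2N|\langle z,z'\rangle|}\ge\frac{0.64\cdot0.99^2}{1.01}\,e^L\ge0.6\,e^L,$$
which exceeds $2e^{L/10}$ because $L\ge\ln5$. ■

### 4.2 A lower bound for testing uniformity

**Theorem 13.** *Every $(k,\epsilon,\delta)$-tester over $[m]^n$ or $[0,1]^n$ makes at least*
$$\frac c{\epsilon^2}\left(L+\frac{nL+k\sqrt{nL}}{\ln^2(nL)}\right)$$
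*draws, where $c>0$ is an absolute constant.*

**Proof:** We show that $N$ is at least a constant times each of $L$, $\ nL/w^2$ and $k\sqrt{nL}/w^2$.

For the first, let $q$ be uniform on the points whose first coordinate lies strictly above the midpoint. Its support has measure between $\frac13$ and $\frac12$, so $\|q\|_2^2\le3$. Then (6) gives $N\ge L/4$.

For the second we may assume $n\ge w^2$, since otherwise the first bound implies it. Take blocks of size $b=\lfloor n/w\rfloor\ge w$, and let $z_i=1/b$ on every block. This is a profile, with $\|z\|_2^2=w/b\le2w^2/n$. If $N\le nL/(40w^2)$, then $e^{2N\|z\|_2^2}\le e^{L/10}$, contrary to Claim 12.

For the third we may assume $k\ge\sqrt{nL}$, since otherwise the second bound implies it. Then $L\le n$ and $w=O(\ln n)$. The first bound covers bounded $n$, so we may also assume $k\ge w^2$.

Put $r=\lfloor k/w\rfloor\ge w$ and $d=\lfloor n/k\rfloor$. Let each block consist of $r$ groups of $d$ coordinates. Independently in each group, pick a uniform coordinate and give it the value $\pm1/r$ with a uniform sign. Set all other entries to zero. This is a profile, since it has $wr\le k$ nonzero entries and squared norm $w/r\le1$.

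Suppose $N\le k\sqrt{nL}/(40w^2)$. Since $r\ge k/(2w)$, we have $2N/r^2\le1$. The quantity $r^2\langle z,z'\rangle$ is a sum of $wr$ independent variables. Each takes the values $1$ and $-1$ with probability $1/(2d)$ apiece, and is otherwise zero. Using $\cosh y-1\le y^2$ on $[0,1]$ and $d\ge n/(2k)$,
$$\mathbf E\,e^{2N|\langle z,z'\rangle|}\le2\Big(1+\frac{\cosh(2N/r^2)-1}{d}\Big)^{wr}\le2\exp\Big(\frac{128N^2w^4}{k^2n}\Big)\le2e^{L/10}.$$
This again contradicts Claim 12. ■

## 5 Very small error probabilities

Theorems 5 and 13 agree when $L\le\mathrm{poly}(n)$. For larger $L$, the lower bound is the one closer to the truth.

**Theorem 14.** *If $L\ge n^2$, then for every $k$ there is a $(k,\epsilon,\delta)$-tester over $\Omega^n$ whose number of draws is*
$$O\left(\frac L{\epsilon^2}\Big(1+\frac{n(\ln\ln L)^2}{\ln^2L}\Big)\right).$$

We use Lemma 9 with a larger $K$. In place of single coordinates, the tester examines a family of about $e^L$ sets, which it can afford at this confidence. The family comes from the following theorem of Kelman, Kindler, Lifshitz, Minzer and Safra.

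**Fact 15** ([11, Theorem 1.2]). *For each $\alpha>0$ there is $C$ such that the following holds. Let $K\ge2$, and let $A\subseteq\{-1,1\}^N$ satisfy $I(\mathbf 1_A)\le K\,\mathrm{Var}(\mathbf 1_A)$. Then the Fourier coefficients of $\mathbf 1_A$ of magnitude at most $2^{-CK\ln K}$ have total squared mass at most $\alpha\,\mathrm{Var}(\mathbf 1_A)$.*

Let $J=\lceil40K\rceil$ and $\Gamma=\{0,\dots,2^J-1\}^n$, with uniform measure $\mu$. We identify $\Gamma$ with $\{-1,1\}^{nJ}$ through binary digits. Monotonicity refers to the order of the grid $\Gamma$, while $I$ and Fourier coefficients refer to the digits.

**Lemma 16.** *For $K\ge2$ there is a family $\mathcal H$ of monotone subsets of $\Gamma$, with $\ln|\mathcal H|\le n2^{O(K\ln K)}$, that has the following property. If $f:\Gamma\to\mathbf R$ is monotone, $\mathbf E|f-\mathbf Ef|\ge\epsilon/4$ and $I(f)\le5\epsilon K$, then $\mathrm{Cov}(f,\mathbf 1_H)\ge\epsilon/80$ for some $H\in\mathcal H$.*

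**Proof:** Call a monotone set $A$ *good* if $0<\mu(A)\le\frac12$ and $I(\mathbf 1_A)\le160K\mu(A)$. The edge-isoperimetric inequality $I(\mathbf 1_A)\ge\mu(A)\log_2(1/\mu(A))$ shows that a good set has measure at least $2^{-160K}$.

Apply Fact 15 with $\alpha=1/600$ and with $320K$ in place of $K$. Let $\tau=2^{-O(K\ln K)}$ be the resulting threshold. The *record* of a good set lists its Fourier coefficients of magnitude above $\tau$, giving their positions and their values rounded down to multiples of $\sqrt\alpha\,\tau2^{-80K}$. There are at most $\tau^{-2}$ such coefficients, so the number of records is $\exp(n2^{O(K\ln K)})$.

If good sets $A$ and $A'$ have the same record, Parseval's identity gives
$$\mu(A\triangle A')\le\alpha2^{-160K}+2\alpha\big(\mu(A)+\mu(A')\big)\le5\alpha\mu(A)+2\alpha\mu(A\triangle A').$$
Hence $\mu(A\triangle A')\le\mu(A)/100$. Choose one good representative for each record that occurs. Let $\mathcal H$ consist of all unions $H$ of at most $160K$ representatives, together with their duals $\{x:\bar x\notin H\}$, where $\bar x$ reverses every coordinate. This family has the stated size.

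Now let $f$ be as in the lemma, with median $b$. Then $\mathbf E|f-b|\ge\epsilon/8$. Since $\mathcal H$ is closed under duality, we may replace $f(x)$ by $-f(\bar x)$ if necessary, and assume that $g=(f-b)_+$ has mean $a\ge\epsilon/16$.

The sets $A_t=\{g>t\}$, $t>0$, are nested and monotone, and have measure at most $\frac12$. They satisfy
$$\int\mu(A_t)\,dt=a,\qquad\int I(\mathbf 1_{A_t})\,dt=I(g)\le80Ka.$$
So the good sets among them contribute at least $a/2$ to the first integral.

For each integer $1\le\ell\le160K$, take the largest good $A_t$ with measure in $(2^{-\ell-1},2^{-\ell}]$, if there is one. Let $H\in\mathcal H$ be the union of the representatives of these sets. Then $\mu(H)\le\frac12+\frac1{100}$, and every good $A_t$ has $\mu(A_t\setminus H)\le\mu(A_t)/50$. Thus $\mathrm{Cov}(\mathbf 1_{A_t},\mathbf 1_H)\ge0.4\,\mu(A_t)$ for every good $A_t$.

By Fact 1, the remaining sets $A_t$ and the monotone function $f-g=\min\{f,b\}$ have nonnegative covariance with $\mathbf 1_H$. Therefore $\mathrm{Cov}(f,\mathbf 1_H)\ge0.2\,a\ge\epsilon/80$. ■

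**Proof of Theorem 14:** Theorem 5 covers bounded $n$, so let $n$ be large. Put
$$K=\min\{\sqrt n,\ c\ln L/\ln\ln L\}\ge2,$$
where the constant $c$ is small enough that $\ln|\mathcal H|\le n\sqrt L\le L$. For $H\in\mathcal H$ and $0\le\theta\le\frac12$ define
$$H_\theta=\big\{x\in\mathbf R^n:\ (\lfloor2^J\Psi_\theta(x_i)\rfloor)_{i\le n}\in H\big\}.$$

The tester makes $s=\lceil C_5nL/(\epsilon^2K^2)\rceil$ standardized draws $x^1,\dots,x^s$, for a large constant $C_5$. This is the claimed number, and it is at least $C_5L/\epsilon^2$. The tester outputs "nonuniform" exactly when, for some $\sigma\in\{-1,1\}^n$, one of the following holds:

1. $\sum_t\mathrm{bias}(\sigma x^t)>s\epsilon K/2$;
2. for some $H$ and $\theta$, the fraction of the points $\sigma x^t$ lying in $H_\theta$ exceeds $\nu^n(H_\theta)+\epsilon/200$.

The value $\Psi_\theta(x)$ is continuous and nondecreasing in $\theta$. So for fixed $H$, the sets $H_\theta$ are the sublevel sets of a single random variable. The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that an empirical distribution function is uniformly within $r$ of the true one, except with probability $2e^{-2sr^2}$. Take a union bound over the at most $e^{2L}$ pairs $(\sigma,H)$. For any input distribution, with probability at least $1-\delta/2$, every fraction in condition 2 is within $\epsilon/300$ of its expectation. Assume this event.

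If the input is uniform, condition 2 then fails. By (1) and Markov's inequality, condition 1 holds for some $\sigma$ with probability at most $2^n\exp(-s\epsilon^2K^2/(32n))\le\delta/2$.

If the input is $k$-unate and $\epsilon$-far from uniform, choose $\sigma$ so that the law $p$ of $\sigma x^t$ has a monotone density $f$. Apply Lemma 9 with $\gamma=1/4000$. In case (A), condition 1 holds with probability at least $1-\delta/2$.

In case (B), Lemma 7 gives $\mathbf E_\theta|f-f_J|\le\epsilon/4$. So $f_J$, viewed as a monotone function on $\Gamma$, meets the hypotheses of Lemma 16. Some $H\in\mathcal H$ therefore has $\mathrm{Cov}_\theta(f,\mathbf 1_{H_\theta})\ge\epsilon/80$. By (2),
$$p(H_\theta)-\nu^n(H_\theta)\ge\frac\epsilon{80}-\frac\epsilon{400}=\frac\epsilon{100},$$
and condition 2 holds. ■

The factor $(\ln\ln L)^2$ comes only from the $\ln K$ in Fact 15. The Fourier entropy–influence conjecture (see [11]) would remove it, and Theorem 13 would then be tight for every $\delta$.

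## References

[1] M. Adamaszek, A. Czumaj, and C. Sohler. Testing monotone continuous distributions on high-dimensional real cubes. In *SODA*, 2010.

[2] A. Blum, C. Burch, and J. Langford. On learning monotone Boolean functions. In *FOCS*, 1998.

[3] S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.

[4] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77, 1992.

[5] D. Chakrabarty, X. Chen, S. Ristic, C. Seshadhri, and E. Waingarten. Monotonicity testing of high-dimensional distributions with subcube conditioning. In *STOC*, 2025. arXiv:2502.16355.

[6] D. Cordero-Erausquin and A. Eskenazis. Talagrand's influence inequality revisited. arXiv:2010.11583.

[7] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. In *ICALP*, 2018.

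[8] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[9] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

[11] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra. Towards a proof of the Fourier–entropy conjecture? *Geometric and Functional Analysis*, 30, 2020. arXiv:1911.10579.

[12] D. Lee, S. Nadimpalli, M. Qiao, and R. Rubinfeld. Testing unate distributions. arXiv:2607.01573, 2026.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

[14] R. O'Donnell and K. Wimmer. KKL, Kruskal–Katona, and monotone nets. In *FOCS*, 2009.

[15] R. Rubinfeld and R. Servedio. Testing monotone high-dimensional distributions. *Random Structures and Algorithms*, 34(1):24–44, 2009. Preliminary version in *STOC*, 2005.

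[16] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 1965.

[17] M. Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1469, 1991.

[18] M. Talagrand. On Russo's approximate zero-one law. *Annals of Probability*, 22, 1994.
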